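# Estimation with Incomplete Data: When Missingness Has Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear Gaussian models, the mean of a self-masking variable can be recovered from a fully observed descendant. This rests on the assumption that going missing changes nothing downstream. We drop that assumption. Variables are measured in sequence, each missingness mechanism is an unknown function of the present and the entire past, and $k$ of the missingness indicators may affect all later variables. The graph may be complete. We show that one fully observed endpoint still recovers the mean and covariance that would obtain under complete measurement, together with the effect of each indicator on the endpoint. We then determine the price. The minimax rate for the mean is $(\log\log\cdots\log n)^{-1/2}$, with exactly $k$ logarithms. A single estimator attains this rate, and also converges at rate $n^{-1/2}$ at every fixed model with strictly positive, non-constant mechanisms.

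## 1 Introduction

Suppose that students who skip a midterm do worse on the final. Perhaps weak students skip, so that the midterm score masks itself. Perhaps sitting the midterm is useful practice, so that skipping causes the loss. The two explanations imply different values for the missing scores, and both may operate at once.

The quasi-linear missingness model of Mohan, Thoemmes and Pearl [2018] admits only the first explanation, since its definition forbids edges from missingness indicators to substantive variables. Their Theorem 5 accordingly reads the whole deficit on the final as evidence about the missing scores. We ask whether the prohibition is needed. *Can the data separate what missingness reveals from what it causes?*

Much of the work on self-masking relies on a variable that is independent of an indicator given the masked value and suitable covariates (D'Haultfœuille [2010]; Wang *et al.* [2014]; Sportisse *et al.* [2020]; Li *et al.* [2023]). The forbidden edges destroy this independence. Srinivasan *et al.* [2023] and de Aguas *et al.* [2025] are closest to our setting, since they let indicators affect other variables, and our example adapts one of de Aguas *et al.* Their criteria rest on graphical separations, of which a complete graph has none.

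Normality has also been used in place of such restrictions. Heckman [1978] combines it with a probit mechanism. Ma *et al.* [2024] and Morikawa *et al.* [2026] identify a Gaussian from its tails, under conditions that keep response probabilities from decaying too quickly. We assume neither a form for the mechanisms nor any bound on their tails.

We show that the prohibition is unnecessary for recoverability (Theorem 1), and typically unnecessary for root-$n$ convergence at a fixed model (Theorem 3). For uniform guarantees, however, each indicator that violates it replaces the sample size by its logarithm (Theorems 2 and 4). To our knowledge, both the recoverability result and this hierarchy of rates are new.

## 2 Preliminaries

### 2.1 Missingness Graphs and Notation

We use the missingness graphs of Mohan *et al.* [2013]. The substantive variables are $X_1,\dots,X_T$ and a fully observed *endpoint* $W=X_{T+1}$. The indicator $R_t$ equals 1 when $X_t$ is missing and 0 otherwise. A record consists of $R$, $W$ and those $X_t$ with $R_t=0$. Its law is the *manifest distribution*, and we observe $n$ independent records.

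Write $X_{\le t}=(X_1,\dots,X_t)$ and $O_t=\{R_1=\dots=R_t=0\}$, with $O_0$ the sure event. The $N(0,a)$ density is $\varphi_a$. Iterated logarithms are defined by $\log_0 n=n$ and $\log_{j+1}n=\log(\log_j n)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 2.2 Recoverability and Rates

A quantity $Q$ is *recoverable* in a class of models if one estimator is consistent for it at every model in the class. Its *minimax rate* is the order of $\inf_{\hat Q}\sup E|\hat Q-Q|$, where the supremum runs over the class.

## 3 Quasi-linear Models with Active Indicators

**Definition 1.** *Let $F\subseteq\{1,\dots,T\}$. A quasi-linear model with active set $F$ is a system*

$$X_t=\alpha_t+\sum_{s<t}b_{ts}X_s+\sum_{s<t,\ s\in F}\tau_{ts}R_s+\epsilon_t\qquad(t\le T+1),$$

$$R_t=f_t(X_{\le t},R_{<t},U)\qquad(t\le T),$$

*such that:*

1. *The $\epsilon_t$ are independent centered Gaussians with positive variances, $U$ is independent of them, and the $f_t$ are arbitrary measurable functions with values in $\{0,1\}$.*
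2. *Each $X_t$ affects the endpoint: $\gamma_t=[(I-B)^{-1}]_{T+1,t}\neq0$, where $B=(b_{ts})$.*
3. *$P(O_T)>0$, and $P(O_{t-1},R_t=1)>0$ for every $t\in F$.*

When $F=\emptyset$ these are quasi-linear models in the sense of Mohan *et al.* [2018], and condition 2 corresponds to the nonzero denominator in their Theorem 5. The only graphical restriction is time order, which resembles the non-future dependence of Kenward *et al.* [2003]. We put

$$k=|F|,\qquad k(t)=|\{s\in F:s\ge t\}|.$$

Let $\xi_t=\gamma_t\epsilon_t$, with variance $\sigma_t^2$. Solving the equations gives

$$X=G+\Theta R,\qquad G=\mu+L\xi\sim N(\mu,\Sigma).\tag{1}$$

Here $L=(I-B)^{-1}\mathrm{diag}(\gamma)^{-1}$ is lower triangular, with diagonal entries $1/\gamma_t$ and a last row of ones. The entry $\Theta_{us}$ vanishes unless $s<u$ and $s\in F$, and is otherwise unrestricted.

The vector $G$ is what $X$ would have been had everything been measured. For $t$ up to and including the first active index, $\mu_t$ is simply $E(X_t)$. The last row $\theta$ of $\Theta$ contains the effect of each indicator on $W$, with the other indicators held fixed. Our targets are $\mu$, $\Sigma$ and $\theta$.

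For $0\le t\le T$ write

$$E(G_{T+1}\mid G_{\le t})=a_t+\beta_t\cdot G_{\le t},\qquad v_t=\sum_{s>t}\sigma_s^2 .$$

The equations $a_t+\beta_t\cdot G_{\le t}=a_0+\xi_1+\dots+\xi_t$ form a triangular system with diagonal $\beta_{tt}=\gamma_t$, and $G_{T+1}=a_0+\sum_s\xi_s$. Hence $(\mu,\Sigma,\theta)$ corresponds smoothly and bijectively to

$$\psi=\big((\theta_t)_{t\in F},\ (a_t,\beta_t,v_t)_{0\le t\le T}\big).$$

This parameter ranges over the open set $\Psi$ on which all $\beta_{tt}\ne0$ and $v_0>\dots>v_T>0$. For any candidate $\psi$, the residual

$$e_t(\psi)=W-\sum_{s>t}\theta_sR_s-a_t-\beta_t\cdot X_{\le t}$$

is observable on $O_t$.

**Lemma 1.** *At the true parameter and conditionally on $O_t$, the residual $e_t$ is $N(0,v_t)$ and independent of $X_{\le t}$.*

*Proof.* On $O_t$ we have $X_{\le t}=G_{\le t}$ and $e_t=\sum_{s>t}\xi_s$. Both $O_t$ and $G_{\le t}$ are determined by $(\xi_{\le t},U)$. □

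### 3.1 Recoverability of a Mean: An Example

**Example 1.** Let $T=1$ and $W=\alpha+bX_1+\tau R_1+\epsilon$, with $X_1$ masking itself. Regression on complete records gives $\alpha$ and $b$, and

$$E(X_1)=\frac{E(W)-\alpha-\tau P(R_1=1)}{b}.$$

With $\tau=0$ this is the formula of Mohan *et al.* [2018].

It appears that $\tau$ cannot be found. If we add $\delta$ to every missing value and subtract $b\delta$ from $\tau$, no record changes. For unrestricted error distributions this does prove non-recoverability. In a Gaussian model, however, $X_1+\delta R_1$ would have to be Gaussian again. The following elementary fact rules this out for every mechanism.

**Lemma 2.** *Let $R$ be binary and $\delta\ne0$. If $Y$ and $Y+\delta R$ are both Gaussian, then $R$ is almost surely constant. No independence between $Y$ and $R$ is assumed.*

*Proof.* At $\omega=2\pi/\delta$ we have $e^{i\omega(Y+\delta R)}=e^{i\omega Y}$, so the two characteristic functions agree there. They are nonzero, and their arguments are $\omega$ times the respective means. Thus the means differ by an integer multiple of $\delta$. That difference is $\delta P(R=1)$. □

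## 4 Recovering Mean, Covariance and the Effects of Missingness

**Theorem 1 (Recoverability).** *In the model of Definition 1, the manifest distribution determines $\mu$, $\Sigma$ and $\theta$, and all three are recoverable.*

*Proof.* Let two models with parameters $\psi$ and $\psi'$ have the same manifest distribution. We proceed downward from $t=T$, assuming that $\theta_s=\theta_s'$ for all $s>t$.

By Lemma 1, the regression of $W-\sum_{s>t}\theta_sR_s$ on $X_{\le t}$ within $O_t$ yields $(a_t,\beta_t,v_t)$. The regression is unique because $X_{\le t}$ has a density on $O_t$. So these parameters agree in the two models.

Now let $t\in F$ and suppose that $\delta=\theta_t-\theta_t'\ne0$. On $O_{t-1}$,

$$e_{t-1}(\psi')=e_{t-1}(\psi)+\delta R_t+\ell(X_{<t})$$

for an affine function $\ell$. Given $O_{t-1}$ and $X_{<t}$, both residuals are centered Gaussians. Lemma 2 makes $R_t$ conditionally constant, and taking means gives $R_t=-\ell(X_{<t})/\delta$. An affine function of a vector with a density is either constant or atomless. But by condition 3, $R_t$ takes both of its values on $O_{t-1}$ with positive probability. Hence $\delta=0$, which completes the induction.

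A consistent estimator is given after Theorem 2. □

Example 1 shows that normality cannot simply be dropped. Neither can time order.

**Example 2.** Let $X_1,X_2$ be independent standard normals, let $W=X_1+X_2+\theta_1R_1+\theta_2R_2+\epsilon$, and allow both indicators to depend on both variables. Let $p$ be a small multiple of the $N(0,I_2/2)$ density. Assign to the patterns $(1,0)$, $(0,1)$ and $(1,1)$ the translates of $p$ centered at $(0,0)$, $(1,0)$ and $(1,-1)$, respectively. Assign the remaining density to complete records.

Now move $(X_1,X_2)$ by $(1,0)$, $(0,-1)$ and $(-1,1)$ in the three patterns. The translates are permuted, so the law of $(X_1,X_2)$ is unchanged. Only missing values have moved, and $X_1+X_2$ has changed by $R_1-R_2$. Therefore $(\theta_1,\theta_2)$ and $(\theta_1-1,\theta_2+1)$ produce the same data.

## 5 Rates of Recovery

Fix a compact set $K\subset\Psi$ and $\eta>0$. Let $\mathcal M(K,\eta)$ consist of the models with $\psi\in K$ in which the probabilities in condition 3 are at least $\eta$.

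### 5.1 An Estimator and Its Worst-Case Error

We fit the restrictions of Lemma 1. For $0\le t\le T$ let

$$m_t(\psi)=1_{O_t}\Big(e_t,\ \ e_tX_{\le t},\ \ e_t^2-v_t,\ \ (\omega,\nu)\mapsto\big(e^{i\omega e_t}-e^{-\omega^2v_t/2}\big)e^{i\nu\cdot X_{\le t}}\Big).$$

The last component is measured in $L^2$ of the standard Gaussian law on $\mathbb R^{1+t}$, as in the normality test of Epps and Pulley [1983]. Thus $m=(m_0,\dots,m_T)$ takes values in a Hilbert space and has mean zero at the true parameter. Let $\hat\psi$ minimize the norm of its sample mean over $K$. No mechanism is estimated.

The next lemma is a quantitative form of Theorem 1.

**Lemma 3.** *Consider a model in $\mathcal M(K,\eta)$ with parameter $\psi$, and let $\psi'\in K$ satisfy $\Delta=\|E\,m(\psi')\|\le1$. Put $\delta_s=\theta_s-\theta_s'$ and $D_t=\sum_{s>t}|\delta_s|$. With $C$ depending only on $K$ and $\eta$:*

*(a) $|a_t-a_t'|+|\beta_t-\beta_t'|+|v_t-v_t'|\le C(\Delta+D_t)$ for all $t$.*

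*(b) $\exp(-C/\delta_t^2)\le\Delta+D_t$ whenever $\delta_t\ne0$.*

Proof: See Appendix 7.1.

Part (b) explains the iterated logarithm. Errors in the later effects play the same role for $\theta_t$ that sampling error plays for the last effect.

**Theorem 2 (Upper bound).** *For large $n$, uniformly over $\mathcal M(K,\eta)$,*

$$E|\hat\theta_t-\theta_t|\le\frac{C}{\sqrt{\log_{k(t)}n}}\quad(t\in F),\qquad E\big(|\hat\mu-\mu|+|\hat\Sigma-\Sigma|\big)\le\frac{C}{\sqrt{\log_kn}}.$$

*Proof.* Let $Z_n$ be the supremum over $K$ of the distance between the sample mean and the expectation of $m$. Enclose $K$ in a compact box on which all $v_t>0$. By the fundamental theorem of calculus, applied in each coordinate, a smooth Hilbert-valued function $f$ on the box satisfies

$$\sup\|f\|\le C\sum_{j\in\{0,1\}^{\dim\Psi}}\int\|\partial^jf\|.$$

Each $\|\partial^jm\|$ is bounded by a polynomial in $|G|$, and so has a uniformly bounded second moment. Hence $EZ_n\le Cn^{-1/2}$. By the definition of $\hat\psi$, its population misfit $\Delta$ is at most $2Z_n$. Thus

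$$E\Delta\le Cn^{-1/2}.\tag{2}$$

If $k=0$, Lemma 3(a) and the boundedness of $K$ give $|\hat\psi-\psi|\le C\Delta$. This suffices, because $(\mu,\Sigma)$ is Lipschitz on $K$.

If $k\ge1$, the event $\Delta>n^{-1/4}$ contributes $O(n^{-1/4})$ to the risk. Outside this event, Lemma 3(b) gives $|\delta_t|\le C(\log n)^{-1/2}$ at the last active index, where $D_t=0$. If $k(t)=j\ge2$, induction gives

$$\exp(-C/\delta_t^2)\le C(\log_{j-1}n)^{-1/2},$$

so $|\delta_t|\le C(\log_jn)^{-1/2}$. Lemma 3(a) bounds the remaining coordinates of $\hat\psi-\psi$. □

To complete Theorem 1, exhaust $\Psi$ by increasing compact sets $K_j$. Use the estimator for $\mathcal M(K_j,1/j)$, letting $j=j(n)$ tend to infinity so slowly that the risk bound is at most $1/j$. Every model lies in all but finitely many of these classes.

### 5.2 Root-$n$ Recovery at a Fixed Model

Let $\pi_t(x)=P(R_t=1\mid O_{t-1},X_{\le t}=x)$.

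**Theorem 3.** *Fix a model in $\mathcal M(K,\eta)$. Suppose that for each $t\in F$, $P(O_{t-1}\mid G)>0$ almost surely and $\pi_t$ is not almost everywhere constant. Then $E|\hat\psi-\psi|=O(n^{-1/2})$.*

*Proof.* The smooth map $\psi'\mapsto E\,m(\psi')$ vanishes on $K$ only at $\psi$, by Lemma 3. If its derivative at $\psi$ is injective, compactness gives $\|E\,m(\psi')\|\ge c|\psi'-\psi|$ on $K$, and (2) finishes the proof.

Let $\dot\psi$ be in the kernel of the derivative, and assume inductively that $\dot\theta_s=0$ for $s>t$. The first three components of $m_t$ give $\dot a_t=0$, $\dot\beta_t=0$ and $\dot v_t=0$.

If $t\in F$, differentiate the last component of $m_{t-1}$. Apply uniqueness of Fourier transforms in $\nu$, and cancel the factor $e^{-\omega^2v_t/2}$ contributed by $\xi_{>t}$. With $\ell=\dot a_{t-1}+\dot\beta_{t-1}\cdot X_{<t}$, we obtain

$$E\big[(\dot\theta_t\pi_t+\ell)e^{i\omega\xi_t}\mid O_{t-1},X_{<t}\big]=-\tfrac{i\omega}{2}\dot v_{t-1}e^{-\omega^2\sigma_t^2/2}.$$

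Fourier uniqueness in $\omega$ gives $\dot\theta_t\pi_t+\ell=-\dot v_{t-1}\xi_t/(2\sigma_t^2)$. Since $X_{\le t}$ has a positive density on $O_{t-1}$, the function $\dot\theta_t\pi_t$ is affine almost everywhere on $\mathbb R^t$. It is bounded, hence constant. Therefore $\dot\theta_t=0$. □

### 5.3 Each Logarithm Is Necessary

**Theorem 4 (Lower bound).** *Let $k\ge1$ and $\eta<2^{-T}$, and let $\psi$ be any interior point of $K$. For a small constant $\kappa>0$, put*

$$h_t=\kappa(\log_{k(t)}n)^{-1/2}\ \ (t\in F),\qquad h_t=0\ \ (t\notin F).$$

*For all large $n$ there are two models in $\mathcal M(K,\eta)$, the first with parameter $\psi$ and the second with*

$$\mu'=\mu-Lh,\qquad\Sigma'=\Sigma,\qquad\theta_t'=\theta_t+2h_t,$$

*whose manifest distributions are within $Cn^{-3}$ in total variation. In both models, every missingness pattern has positive probability given $G$, and its overall probability tends to $2^{-T}$.*

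Proof: See Appendix 7.3.

The proof nearly carries out the shift of missing values that Lemma 2 forbids. For a shift of order $h$, the obstruction has size $e^{-c/h^2}$. A similar effect produces the single logarithm of Gaussian deconvolution (Carroll and Hall [1988]). The new step is that the next active indicator can cancel this obstruction using a much smaller shift. It leaves a far smaller obstruction of its own, which is passed on in turn.

**Corollary 1.** *Let $K$ have nonempty interior and $\eta<2^{-T}$. Over $\mathcal M(K,\eta)$, the minimax rate is $(\log_kn)^{-1/2}$ for $\mu$, and $(\log_{k(t)}n)^{-1/2}$ for each $\theta_t$ with $t\in F$. If $t$ is the first active index, the rate for the population mean $E(X_t)$ is $(\log_kn)^{-1/2}$.*

*Proof.* Theorem 2 gives the upper bounds. In Theorem 4, the laws of $n$ records are within $Cn^{-2}$ in total variation. By Le Cam's two-point argument, the two risks of any estimator sum to at least $(1-Cn^{-2})$ times the distance between the two values of the target. For the first active index, $|\mu_t'-\mu_t|=h_t/|\gamma_t|$. For $k=0$, take fair coins as indicators and shift $\mu$ by a small multiple of $n^{-1/2}$. □

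**Example 3.** With three self-masking midterms and a final, the minimax rate for the mean of the first midterm is $n^{-1/2}$ if skipping is known to have no effect. If skipping any of them may have an effect, the mean remains recoverable, but the rate is $(\log\log\log n)^{-1/2}$.

The two models in Theorem 4 share $B$ and all error variances, so knowing these quantities would not improve the rate. Their direct effects differ by $\tau'_{us}-\tau_{us}=2b_{us}h_s/\gamma_s$. The lower bound therefore persists if each active $R_s$ may affect, among substantive variables, only the children of $X_s$.

## 6 Conclusions

In a time-ordered linear Gaussian model, self-masking can be separated from the effects of missingness without modeling the mechanisms. Typical fixed models allow root-$n$ estimation, while the worst-case rate loses one logarithm for each active indicator.

Our rates are sharp for $\mu$ and $\theta$. For $\Sigma$ we have proved only an upper bound, and we make no claim about recovering the effects of indicators on partially observed variables. The mechanisms in the lower bound are strictly positive but not bounded away from 0 and 1. Imposing such bounds defines a different minimax problem.

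## 7 Appendix

### 7.1 Proof of Lemma 3

Write $e_t'=e_t(\psi')$ and $\ell_t(x)=a_t-a_t'+(\beta_t-\beta_t')\cdot x$. On $O_t$,

$$e_t'=e_t+\sum_{s>t}\delta_sR_s+\ell_t(G_{\le t}).\tag{3}$$

**Part (a).** Let $Z=(1,G_{\le t})$. By compactness there is a $c>0$ such that $P(|z\cdot Z|\le c)\le\eta/2$ for all unit vectors $z$ and all $\psi\in K$. Since $P(O_t)\ge\eta$, the least eigenvalue of $E(1_{O_t}ZZ^\top)$ is at least $c^2\eta/2$.

Multiply (3) by $1_{O_t}Z$ and take expectations. Lemma 1 then bounds the coefficients of $\ell_t$ by $C(\Delta+D_t)$. The same bound follows for the $L^2$ norm of $1_{O_t}(e_t'-e_t)$, and the third component of $m_t$ gives it for $|v_t-v_t'|$.

**Part (b).** Write $\delta=\delta_t$, $D=D_t$ and $\omega=2\pi/\delta$. Drop the subscript $t-1$ from $O,e,e',v,v',\beta,\beta'$, and let $\ell=\ell_{t-1}(G_{<t})$. By (3),

$$|e'-e-\delta R_t-\ell|\le D\quad\text{on }O.\tag{4}$$

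Since $|\delta|$ is bounded on $K$, the claim is immediate if $\Delta/\eta+D>\eta|\delta|/2$. Assume otherwise.

*Step 1: $\ell/\delta$ is not concentrated near the integers.* We have $E(e\mid O)=0$, $|E(e'\mid O)|\le\Delta/\eta$ and $P(R_t=1\mid O)\in[\eta,1-\eta]$. By (4), the conditional mean of $V=\ell/\delta$ is therefore at distance at least $\eta/2$ from $\mathbb Z$. Unconditionally, $V$ is Gaussian with some standard deviation $s\ge0$.

If $s\le\eta^2/16$, then $E(|V-E(V\mid O)|\mid O)\le2s/\eta\le\eta/8$. Thus $\mathrm{dist}(V,\mathbb Z)\ge\eta/4$ with conditional probability at least $1/2$.

If $s>\eta^2/16$, the density of $V$ modulo 1 is at most $1+1/s$. Hence $P(\mathrm{dist}(V,\mathbb Z)\le c)\le\eta/2$ for some $c=c(\eta)$, and the distance exceeds $c$ with conditional probability at least $1/2$.

In both cases $\chi=E(e^{i\omega\ell}\mid O)$ satisfies

$$1-\mathrm{Re}\,\chi\ge c.\tag{5}$$

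*Step 2: from the norm to a single frequency.* Let $\Phi(z)$, for $z\in\mathbb R^t$, be the last component of $E\,m_{t-1}(\psi')$. It is bounded by 2 and has a uniformly bounded Lipschitz constant. If $|\Phi(z)|=y$, then $|\Phi|\ge y/2$ on a ball of radius $cy\le1$ about $z$. Consequently $\Delta^2\ge cy^{t+2}e^{-|z|^2}$, and

$$|\Phi(z)|\le C\Delta^{2/(T+2)}e^{|z|^2}.\tag{6}$$

*Step 3: comparison.* Put $A=e^{-\omega^2v/2}$ and $A'=e^{-\omega^2v'/2}$. Because $e^{i\omega\delta R_t}=1$, (4) and Lemma 1 give

$$|E(e^{i\omega e'}\mid O)-A\chi|\le|\omega|D,\qquad|E(e^{i\omega(e'-\ell)}\mid O)-A|\le|\omega|D.$$

Apply (6) at $z=(\omega,0)$ and at $z=(\omega,-\omega(\beta-\beta'))$. It shows that these two expectations are within $C\Delta^{2/(T+2)}e^{C/\delta^2}$ of $A'$ and $A'\bar\chi$, respectively. Adding the real parts of $A'-A\chi$ and $A-A'\bar\chi$ gives

$$(A+A')(1-\mathrm{Re}\,\chi)\le C\Delta^{2/(T+2)}e^{C/\delta^2}+4\pi D/|\delta|.$$

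By (5), the left side is at least $ce^{-2\pi^2v/\delta^2}$. One of the terms on the right is at least half of this, so $\Delta$ or $D$ is at least $\exp(-C/\delta^2)$. □

### 7.2 A Difference Equation

Let $S_df(x)=f(x-d)$. We repeatedly use the fact that, for $a<\bar a$,

$$\sup_{|z|\le1}\varphi_a(x-z)\le C\varphi_{\bar a}(x).\tag{7}$$

For $0<d\le1$ define

$$J_dq(x)=\begin{cases}\sum_{j\ge0}q(x-jd),&x<0,\\-\sum_{j\ge1}q(x+jd),&x\ge0,\end{cases}\qquad\Pi_dq(x)=1_{[0,d)}(x)\sum_{j\in\mathbb Z}q(x+jd).$$

**Lemma 4.** *Let $q=\lambda*\varphi_a$, where $\lambda$ is a signed measure of total mass zero and total variation $\|\lambda\|$. Suppose that $|q|\le M\varphi_{\bar a}$. Then*

$$(1-S_d)J_dq=q-\Pi_dq,\qquad\int\Pi_dq=0,$$

$$|J_dq|\le CMd^{-1}\varphi_{\bar a},\qquad|\Pi_dq|\le C\|\lambda\|d^{-1}e^{-2\pi^2a/d^2},$$

*where $C$ depends only on $a$ and $\bar a$.*

*Proof.* The first identity follows by telescoping on each of $x<0$, $0\le x<d$ and $x\ge d$. The second holds because $\int q=0$. For the bound on $J_dq$, sum the inequality $\varphi_{\bar a}(|x|+jd)\le\varphi_{\bar a}(x)e^{-j^2d^2/(2\bar a)}$ over $j\ge0$. Finally, Poisson summation bounds $|\Pi_dq|$ by $d^{-1}\sum_{l\ne0}\|\lambda\|e^{-2\pi^2l^2a/d^2}$, since the term $l=0$ vanishes. □

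### 7.3 Proof of Theorem 4

Throughout, $n$ is large. Note that all $h_t\to0$, and that $h_u=o(h_t)$ for active $t<u$. Put $H_t=\sum_{s>t}h_s$. For $u\in F$ put $d_u=2h_u+H_u$, so that $2h_u\le d_u\le3h_u$.

**Step 1: common coordinates.** The first model has reduced form $(\mu,L,\Theta)$, for any admissible $\Theta$ with last row $\theta$. The second has the same $L$ and $\sigma_t$, errors $\xi'$, and

$$\mu'=\mu-Lh,\qquad\Theta'_{us}=\Theta_{us}+2L_{us}h_s\quad(s<u).$$

Define $\zeta_s=\xi_s$ in the first model and $\zeta_s=\xi_s'-h_s(1-2R_s)$ in the second, with $R_{T+1}=0$. Substituting in (1) shows that $X_u$ equals

$$(\mu+L\zeta+\Theta R)_u\qquad\text{and}\qquad(\mu+L\zeta+\Theta R)_u-2L_{uu}h_uR_u$$

in the two models. These expressions agree whenever $X_u$ is observed. So the record is the same function of $(\zeta,R)$ in both models. Moreover, if $R_t=\dots=R_T=1$, it depends on $\zeta_t,\dots,\zeta_{T+1}$ only through their sum.

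It remains to choose the mechanisms. Fix $\tfrac12<\rho<\rho'<\rho''<1$ such that $\rho(\sigma_t^2+v_t)>\sigma_t^2/2+v_t$ for all $t\in F$. In Steps 2 and 3, fix $t\in F$ and abbreviate

$$h=h_t,\quad\varphi=\varphi_{\sigma_t^2},\quad p=\varphi_{\sigma_t^2/2},\quad\bar p=\varphi_{\rho'\sigma_t^2}.$$

Sums over $u$ run over active indices $u>t$. All functions constructed below depend on $t$.

**Step 2: splitting one Gaussian.** Define

$$w=h^4\bar p+h^5\sum_up,\qquad\tilde w=S_{-H_t}\Big(h^4\bar p+h^5\sum_uS_{d_u}p\Big),\qquad q=\varphi-S_h\varphi+\tilde w-w,$$

$$g_0=J_{2h}q,\qquad g_1=\varphi-g_0-w,\qquad w'=\tilde w-\Pi_{2h}q.$$

The function $q$ is the convolution of $p$ with a signed measure of mass zero and bounded total variation. Lemma 4 gives

$$g_0+g_1+w=\varphi,\qquad S_hg_0+S_{-h}g_1+S_{-h}w'=\varphi.\tag{8}$$

We check that all the pieces are positive. For $y\ge0$ let $A(y)=\sum_{j\ge0}(-1)^j\varphi(y+jh)$. Then $A(y)+A(y+h)=\varphi(y)$. Since the terms decrease in absolute value,

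$$A(y)\ge\varphi(y)-\varphi(y+h)\ge ch^2\varphi(y).$$

The function $g=J_{2h}(\varphi-S_h\varphi)$ equals $A(|x|)$ for $x<0$ and $A(x+h)$ for $x\ge0$. Therefore $\int g=1/2$ and, by (7),

$$\min(g,\varphi-g)\ge ch^2\varphi_{\rho''\sigma_t^2}.$$

By (7) and Lemma 4, both $|g_0-g|$ and $w$ are at most $Ch^3\varphi_{\rho''\sigma_t^2}$. Thus $g_0$ and $g_1$ are positive, and their integrals tend to $1/2$.

Finally, $\Pi_{2h}q$ is supported in $[0,1]$ and bounded by $Ch^{-1}e^{-c/h^2}$. Hence

$$w\ge h^4\bar p,\qquad w'\ge\tfrac12h^4S_{-H_t}\bar p.\tag{9}$$

**Step 3: passing the obstruction on.** Set $r_t=S_{H_t}\Pi_{2h}q$. For each active $u>t$ in increasing order, with $u^-$ the preceding active index, set

$$q_u=r_{u^-}*\varphi_{v_{u^-}-v_u},\qquad r_u=\Pi_{d_u}q_u,\qquad y_u=h^5p*\varphi_{v_t-v_u}+J_{d_u}q_u.$$

By Lemma 4 and induction, each $r_u$, including $r_t$, has integral zero, is supported in $[0,1]$, and satisfies $\|r_u\|_1\le Ce^{-c/h_u^2}$. Here $c$ does not depend on $\kappa$. Choose $\kappa$ so that $c/\kappa^2\ge3$ for every $t\in F$. Then $\|r_u\|_1\le C(\log_{k(u)-1}n)^{-3}$. With $u^*=\max F$, this reads

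$$\|r_{u^-}\|_1\le Ch_u^6,\qquad\|r_{u^*}\|_1\le Cn^{-3}.\tag{10}$$

By (7), (10) and Lemma 4, $|J_{d_u}q_u|\le Ch_u^5\varphi_{\sigma_t^2/2+v_t-v_u}$. Since $h_u=o(h)$,

$$0\le y_u\le2h^5\varphi_{\sigma_t^2/2+v_t-v_u}.\tag{11}$$

Next, the definitions and Lemma 4 give

$$S_{H_t}w'-w=-h^5\sum_u(1-S_{d_u})p-r_t,$$

$$\big((1-S_{d_u})J_{d_u}q_u\big)*\varphi_{v_u}=r_{u^-}*\varphi_{v_{u^-}}-r_u*\varphi_{v_u}.$$

The second expression telescopes over $u$, and we obtain

$$(S_{H_t}w'-w)*\varphi_{v_t}+\sum_u\big((1-S_{d_u})y_u\big)*\varphi_{v_u}=-r_{u^*}*\varphi_{v_{u^*}}.\tag{12}$$

We now lift $y_u$ to a sub-density of $(\zeta_t,\dots,\zeta_u)$ under which their sum has sub-density $y_u$:

$$Q_u(\zeta)=\frac{y_u(\zeta_t+\dots+\zeta_u)}{\varphi_{\rho(\sigma_t^2+v_t-v_u)}(\zeta_t+\dots+\zeta_u)}\prod_{s=t}^u\varphi_{\rho\sigma_s^2}(\zeta_s).$$

The choice of $\rho$ implies $\rho(\sigma_t^2+v_t-v_u)>\sigma_t^2/2+v_t-v_u$, so by (11) the fraction is at most $Ch^5$. By (7) and (9), both ratios

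$$P_u=\frac{Q_u(\zeta)}{w(\zeta_t)\prod_{t<s\le u}\varphi_{\sigma_s^2}(\zeta_s)},\qquad P_u'=\frac{Q_u(\zeta)}{w'(\zeta_t)\,\varphi_{\sigma_u^2}(\zeta_u+h_u)\prod_{t<s<u}\varphi_{\sigma_s^2}(\zeta_s-h_s)}$$

are at most $Ch\le1/T$.

**Step 4: the mechanisms.** Each unit is in either a *regular* state or a *repair* state, and starts regular. A regular unit at an inactive index draws $R_t$ by a fair coin. At an active index $t$ it has three outcomes. Their probabilities, given its current error, are the three terms of the appropriate identity in (8) divided by $\varphi$. The first model uses the first identity and the second model uses the second. The resulting sub-densities of $\zeta_t$ are:

| Outcome | First model | Second model |
|---|---|---|
| $R_t=0$, stay regular | $g_0$ | $g_0$ |
| $R_t=1$, stay regular | $g_1$ | $g_1$ |
| $R_t=1$, begin repair | $w$ | $w'$ |

A unit that begins repair at $t$ stays missing until it *exits* at some active $u>t$, if it ever does. On exit it has $R_u=0$ and becomes regular again.

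To decide on exits, draw an independent uniform variable when the repair begins. In the first model, exit at the first $u$ for which it lies below $\sum_{t<u'\le u}P_{u'}$. In the second model use the $P'_{u'}$, each evaluated at the value $\zeta$ would take upon exit at $u'$. These sums never exceed 1, so the conditional probability of exit at $u$ is exactly $P_u$ or $P_u'$. Hence, in both models, beginning repair at $t$ and exiting at $u$ gives $(\zeta_t,\dots,\zeta_u)$ the sub-density $Q_u$.

Every decision at index $s$ uses only independent randomization and errors up to $s$, which are functions of $(X_{\le s},R_{<s})$. So the mechanisms have the form required by Definition 1.

Since $g_0,g_1>0$, every pattern has positive probability given $G$. The probability of any repair tends to zero, so each pattern has probability tending to $2^{-T}$. As $\psi'\to\psi$, both models eventually lie in $\mathcal M(K,\eta)$.

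**Step 5: comparing the records.** Partition the units by their sequence of outcomes and exits. If a sequence ends in the regular state, the sub-density of $\zeta$ is the same in both models. It is a product of factors $g_0$, $g_1$, $Q_u$ and $\varphi_{\sigma_s^2}/2$, followed by $\varphi_{\sigma_{T+1}^2}$. By Step 1, such sequences contribute nothing to the distance between the manifest distributions.

Any other sequence ends in a repair that began at some $t$ and never exited. The factor for $\zeta_{<t}$ is again common to the two models. By Step 1, we need only compare the sub-densities of $\zeta_t+\dots+\zeta_{T+1}$. In the first model, subtracting the units that exit from all those that begin repair gives

$$w*\varphi_{v_t}-\sum_uy_u*\varphi_{v_u}.$$

In the second model, the sum for a unit that never exits is $Y=\sum_{s\ge t}(\xi_s'+h_s)$. Among all units beginning repair at $t$, the variable $Y$ has sub-density $(S_{H_t}w')*\varphi_{v_t}$. For those exiting at $u$,

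$$Y=\zeta_t+\dots+\zeta_u+d_u+\sum_{s>u}\xi_s'.$$

The required sub-density is therefore

$$(S_{H_t}w')*\varphi_{v_t}-\sum_u(S_{d_u}y_u)*\varphi_{v_u}.$$

The difference between the two sub-densities is the left side of (12), whose $L^1$ norm is at most $Cn^{-3}$ by (10). Summing over the finitely many sequences proves the theorem. □
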